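# A Spectral Criterion for Comparing Excursion Sets of Differentiable Matérn-Type Fields with Unknown Location and Scale

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study when two stationary Gaussian models on $\mathbb R^d$, $d\ge2$, can be told apart from finitely many excursion sets of one realization, observed at unlimited resolution in a fixed rectangle. Means, variances and levels are arbitrary. Suppose that the spectral densities $f_0,f_1$ are comparable to $(1+\|\xi\|)^{-2\nu-d}$ with $\nu>1$, and that at high frequency $f_1/f_0$ is a monotone function of $\|\xi\|$ with limit $c$. We prove that the laws of the images are equivalent if
$$\int_{\mathbb R^d}\Big(\frac{f_1(\xi)}{cf_0(\xi)}-1\Big)^2\frac{d\xi}{1+\|\xi\|}<\infty,$$
and that otherwise they are singular once blank images are discarded. Compared with the classical criterion for fully observed fields, thresholding costs the scale and exactly one dimension. The equivalence statement needs no monotonicity and has a version for every $\nu>0$. For Matérn fields with $\nu>1$, one excursion set separates two values of the effective spectral moment if and only if $d\ge5$.

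*Key words:* Excursion sets, Fixed-domain asymptotics, Equivalence of measures, Kac-Rice formula

*AMS Classification:* 60G30, 60G60, 62M40

## 1 Introduction

Thresholding a random field $X$ at a level $u$ produces a black and white image, the excursion set. Its area, perimeter and Euler characteristic carry information on the law of $X$, as do the normals to its boundary. These features have been turned into estimators and tests; see, for instance, Biermé et al. (2019) and Azaïs et al. (2025). Thresholded Gaussian fields are also a standard model for binary spatial data (De Oliveira, 2000).

Di Bernardino and Duval (2022) considered a Gaussian field with unknown mean $\mu$ and variance $\sigma^2$. They introduced the *effective level* $s_u=(u-\mu)/\sigma$ and the *effective spectral moment* $w=\mathbb V(\partial_1X(0))/\sigma^2$, estimated both, and built a test for comparing two images. Their results hold as the observation window grows to the whole plane.

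**Keeping the window fixed.** For a mammogram or a material sample, the window is fixed and only the resolution can improve. What can be learned is then governed by equivalence and singularity of laws.

When the field itself is observed, there is a well developed theory (Stein, 1999). Skorokhod and Yadrenko (1973) showed that two centered fields whose spectral densities are comparable to the same power of $1+\|\xi\|$ are equivalent on bounded sets if
$$\int_{\mathbb R^d}(f_1/f_0-1)^2\,d\xi<\infty. \tag{1}$$
In the Matérn family, a change of range can be compensated by a change of variance when $d\le3$ (Zhang, 2004). It cannot when $d\ge5$ (Anderes, 2010) or when $d=4$ (Pillai, 2026; see also Bolin and Kirchner, 2023).

These results use the real values of the field. Equivalence of fields passes to their images, but singularity need not, and the law of an image is not Gaussian. Level crossings are known to reveal the fractal index of a rough process (Feuerverger et al., 1994). We know of no published necessary and sufficient spectral condition for excursion sets.

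**Comparing the laws of two images.** Theorem 2.1 gives such a condition for differentiable fields of Matérn type whose spectral ratio is eventually radial and monotone. It is (1) with a free scale and the additional weight $(1+\|\xi\|)^{-1}$. The condition is the same for any finite number of levels.

**Methods and related ideas.** For equivalence, we reveal the wavelet coefficients of the field generation by generation, keeping only those near the contour, and we bound the relative entropy of what is revealed. Entropy bounds for explorations appear in percolation theory (Dewan and Muirhead, 2023). Here the revealed variables are correlated, and we control this with the conjugation argument of Combes and Thomas (1973).

For singularity, we use higher-order quadratic variations, in the spirit of Istas and Lang (1997) and Loh (2015). The difficulty is that our design points lie on the contour, so they depend on the field. We choose the filter as a function of these points and divide by the Jacobian of the Kac-Rice formula. This makes the bias smaller than any power of the mesh, which is why the proof reaches the critical case for every $\nu>1$.

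**Outline of the paper.** The rest of this section fixes the framework. Section 2 states the criterion and its statistical consequences. Section 3 proves equivalence and Section 4 proves singularity. Section 5 discusses what remains open. Technical proofs are in Appendix A.

### 1.1 Definitions and preliminary notions

Throughout, $d\ge2$ and $T\subset\mathbb R^d$ is a compact rectangle with nonempty interior. We write $\|\cdot\|$ for the Euclidean norm and $\langle\xi\rangle=(1+\|\xi\|^2)^{1/2}$. Constants implied by $\lesssim$ and $\asymp$ may depend on $T$, the models, the levels and a truncation parameter $R$. They never depend on generations, indices or points. For $\nu>0$ we consider the following hypothesis.

**(A$_\nu$)** The field $X$ is Gaussian and stationary, $\mathrm{Cov}(X(0),X(t))=\int e^{i\xi\cdot t}f(\xi)\,d\xi$, and $f(\xi)\asymp\langle\xi\rangle^{-2r}$, where $r=\nu+d/2$.

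We use two standard consequences (see Bogachev, 1998, for the Gaussian measure theory). First, for non-integer $\nu'<\nu$ the paths belong to the Hölder space $C^{\nu'}(T)$, with a norm having moments of all orders. Second, the Cameron-Martin space is the Sobolev space $H^r(\mathbb R^d)$, so adding a smooth function to $X|_T$ gives an equivalent law. In particular, the law of the maximum of $X$ over a box is quasi-invariant under all translations, and hence has no atom.

### 1.2 Images and their laws

**Definition 1.1.** Let $\mathbf u=(u_1<\dots<u_q)$. The *image* of $X$ is the tuple of random closed sets
$$\mathcal E(X,\mathbf u)=\big(\{t\in T:X(t)\ge u_k\}\big)_{1\le k\le q}.$$
It is *blank* if each of these sets is $\emptyset$ or $T$.

Blank images have positive probability under every model, so they must be set aside when speaking of singularity.

**Definition 1.2.** Two images with the same number of levels are *equivalent* if their laws have the same null sets. They are *separated* if the restrictions of their laws to non-blank images are mutually singular.

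**Remark 1 (Digital images).** Since maxima over rational boxes have no atoms, each excursion set is almost surely the closure of its dyadic points. Separation therefore means that there are tests based on dyadic pixels whose two error probabilities, given that the image is not blank, tend to $0$ with the pixel size. Under equivalence no such tests exist, and a parameter that differs between the two models has no consistent estimator.

**Lemma 1.1.** *Let $G$ satisfy (A$_\nu$). For any two increasing $q$-tuples $\mathbf s,\mathbf s'$, the images $\mathcal E(G,\mathbf s)$ and $\mathcal E(G,\mathbf s')$ are equivalent.*

The proof is in Section A.2.

## 2 A spectral criterion for images

### 2.1 Main result

Let $X_0,X_1$ have arbitrary means and spectral densities $f_0,f_1$. Let $\mathbf u_0,\mathbf u_1$ be arbitrary increasing $q$-tuples, and put $\mathcal E_i=\mathcal E(X_i,\mathbf u_i)$. For a constant $c>0$, write
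$$\varepsilon=\frac{f_1}{cf_0}-1 .$$

**Theorem 2.1.** *Let $X_0,X_1$ satisfy (A$_{\nu_0}$) and (A$_{\nu_1}$), with $\nu_0,\nu_1>1$.*

*(i) If $\nu_0\ne\nu_1$, then $\mathcal E_0$ and $\mathcal E_1$ are separated.*

*(ii) Suppose that $\nu_0=\nu_1$ and that, outside a ball, $f_1/f_0$ is a monotone function of $\|\xi\|$. Let $c\in(0,\infty)$ be its limit. Then $\mathcal E_0$ and $\mathcal E_1$ are equivalent if*
$$\int_{\mathbb R^d}\varepsilon(\xi)^2\langle\xi\rangle^{-1}\,d\xi<\infty, \tag{2}$$
*and separated otherwise.*

*Proof.* Part (i) is Theorem 4.1(i). If (2) holds, apply Theorem 3.1 with $\kappa=1$. If (2) fails, exchange the models if necessary so that $\varepsilon$ eventually decreases to $0$. Its infimum on one dyadic annulus then bounds it from above on the next. Hence the series in Theorem 4.1(ii) diverges. $\square$

### 2.2 Statistical implications

By Lemma 1.1, none of $\mu$, $\sigma$ and $s_u$ can be estimated consistently from finitely many excursion sets in $T$, even if the correlation function is known. For $w$ the answer depends on the dimension.

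**Corollary 2.1 (Matérn fields).** *Let $f_i$ be proportional to $(\vartheta_i^2+\|\xi\|^2)^{-\nu-d/2}$, with distinct $\vartheta_0,\vartheta_1>0$. If $d\le4$, the images are equivalent for every $\nu>0$. If $d\ge5$ and $\nu>1$, they are separated.*

*Proof.* The ratio $f_1/f_0$ is monotone and $|\varepsilon|\asymp\|\xi\|^{-2}$ at infinity. For $0<\kappa\le1$, the integral $\int\langle\xi\rangle^{-4-\kappa}d\xi$ is finite exactly when $d\le4$. Apply Theorems 3.1 and 2.1. $\square$

For $\nu>1$ one has $w=\vartheta^2/(2\nu-2)$. Thus, in the plane, a growing window is necessary for any consistent estimator of $w$. In dimension four, the field separates different ranges (Pillai, 2026), but no finite family of its excursion sets does.

The lost dimension also matters in the plane. Take $\nu>1$, $\beta>0$ and
$$f_0=\langle\xi\rangle^{-2r},\qquad f_1=f_0\,\big(1+\langle\xi\rangle^{-\beta}\big). \tag{3}$$
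The centered fields are singular on $T$ if and only if $\beta\le d/2$, by (1) and Remark 2 below. Their images are separated if and only if $\beta\le(d-1)/2$.

## 3 Equivalence through an exploration of the contour

**Theorem 3.1.** *Let $X_0,X_1$ satisfy (A$_\nu$) with the same $\nu>0$. Let $0<\kappa\le1$ with $\kappa<\nu$. If $\int\varepsilon^2\langle\xi\rangle^{-\kappa}d\xi<\infty$ for some $c>0$, then $\mathcal E_0$ and $\mathcal E_1$ are equivalent.*

Centering a field or dividing it by $\sqrt c$ only changes the levels. By Lemma 1.1 we may thus assume that $c=1$, that the fields are centered, and that they share the levels $s_1<\dots<s_q$. We write $G$ for the field under either model.

**Wavelet coordinates.** Let $(\psi_\lambda)$ be a compactly supported orthonormal wavelet basis of $L^2(\mathbb R^d)$ whose smoothness and number of vanishing moments exceed $r+2$. Let $|\lambda|\ge0$ be the generation of $\lambda$, the scaling functions being placed in generation $0$. Expansions of continuous functions converge locally uniformly. Moreover (Meyer, 1992),
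$$\Big\|\sum b_\lambda\psi_\lambda\Big\|_{H^\tau}^2\asymp\sum2^{2\tau|\lambda|}b_\lambda^2\qquad(|\tau|\le r+1), \tag{4}$$
$$|\widehat\psi_\lambda(\xi)|\lesssim2^{-jd/2}\min\big(2^{-j}\langle\xi\rangle,\,2^j\langle\xi\rangle^{-1}\big)^{r+1}\qquad(|\lambda|=j). \tag{5}$$

We keep only the wavelets whose support meets $T$. There are $O(2^{jd})$ of them in generation $j$. Put $Z_\lambda=2^{r|\lambda|}\int G\psi_\lambda$, so that $G=\sum2^{-r|\lambda|}Z_\lambda\psi_\lambda$ on $T$. Let $G^{(j)}$ be the sum over $|\lambda|\le j$, and let $\mathbb P_i$ be the law of $Z$ under model $i$.

Set $\eta=(\nu-\kappa)/2$ and $\|Z\|_*=\sup_\lambda2^{-\eta|\lambda|}|Z_\lambda|$. By (4), the $Z_\lambda$ have bounded variances. Hence $\|Z\|_*$ has all moments and $2^{-\eta|\lambda|}Z_\lambda\to0$ almost surely. Summing over generations gives a constant $C_0$ such that, on $T$,
$$|G-G^{(j)}|\le C_0\|Z\|_*2^{-\kappa j},\qquad|G(t)-G(t')|\le C_0\|Z\|_*\|t-t'\|^\kappa. \tag{6}$$
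Every sequence with $\|Z\|_*<\infty$ thus defines a continuous function, and an image $\mathcal E(Z)$.

**Definition of the exploration.** Fix $R\ge1$, put $A_{-1}=T$, and define for $j\ge0$
$$N_j=\{\lambda:|\lambda|=j,\ \operatorname{supp}\psi_\lambda\cap A_{j-1}\ne\emptyset\},\qquad S_j=N_0\cup\dots\cup N_j,$$
$$A_j=\Big\{t\in A_{j-1}:\min_k|G^{(j)}(t)-s_k|\le C_0R\,2^{-\kappa j}\Big\}.$$
Let $\mathcal G_j=\sigma(S_j,Z_{S_j})$, $S_\infty=\bigcup_jS_j$ and $\mathcal G_\infty=\bigvee_j\mathcal G_j$.

On $A_{j-1}$, the function $G^{(j)}$ involves only $Z_{S_j}$. Therefore $S_{j+1}$ is $\mathcal G_j$-measurable, and changing coordinates outside $S_\infty$ does not alter the exploration.

**Proposition 3.1.** *Under the assumptions of Theorem 3.1, for every $R$, the relative entropy of $\mathbb P_0$ with respect to $\mathbb P_1$ on $\mathcal G_\infty$ is finite.*

The proof is in Section A.3.

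*Proof of Theorem 3.1.* Suppose that $\|Z\|_*\le R$. If $t\in A_{j-1}\setminus A_j$, then by (6) the numbers $G(t)$ and $G^{(j)}(t)$ lie strictly on the same side of every level. If $t$ belongs to every $A_j$, then $G(t)$ involves only explored coordinates. Consequently, two sequences with $\|\cdot\|_*\le R$ that agree on the explored set of one of them have the same image.

Let $B$ be a measurable set of images with $\mathbb P_1(\mathcal E(Z)\in B)=0$. Put $Z^\circ=Z\mathbf 1_{S_\infty}$ and
$$\Omega_R=\{\|Z^\circ\|_*\le R,\ \mathcal E(Z^\circ)\in B\}\in\mathcal G_\infty .$$
For $\mathbb P_1$-almost every $Z\in\Omega_R$, only finitely many coordinates satisfy $|Z_\lambda|>R2^{\eta|\lambda|}$, and none of them is explored. So there is a finitely supported rational vector $b$, vanishing on $S_\infty$, such that $\|Z+b\|_*\le R$. Then $\mathcal E(Z+b)=\mathcal E(Z^\circ)\in B$.

By (4), the Cameron-Martin space of $\mathbb P_1$ is $\ell^2$. Each of the countably many events $\{\mathcal E(Z+b)\in B\}$ is therefore $\mathbb P_1$-null. Hence $\mathbb P_1(\Omega_R)=0$, and Proposition 3.1 gives $\mathbb P_0(\Omega_R)=0$.

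Finally, $\Omega_R$ contains $\{\|Z\|_*\le R,\ \mathcal E(Z)\in B\}$. Letting $R\to\infty$ yields $\mathbb P_0(\mathcal E(Z)\in B)=0$. Since $f_0\asymp f_1$, the hypothesis is symmetric in the two models, and equivalence follows. $\square$

**Remark 2.** In example (3), $\mathbb V_1(Z_\lambda)-\mathbb V_0(Z_\lambda)\gtrsim2^{-\beta|\lambda|}$. If $\beta\le d/2$, the difference of the covariance matrices, restricted to the wavelets supported in $T$, is therefore not Hilbert-Schmidt. By (4) and the Feldman-Hájek theorem, the fields are then singular on $T$.

## 4 Separating two models from one contour

Put $\varepsilon_j=\inf\{\varepsilon(\xi):2^j\le\|\xi\|\le2^{j+1}\}$.

**Theorem 4.1.** *Let $X_0,X_1$ satisfy (A$_{\nu_0}$) and (A$_{\nu_1}$), with $\nu_0,\nu_1>1$. The images are separated in each of the following cases.*

*(i) $\nu_0\ne\nu_1$.*

*(ii) $\nu_0=\nu_1$ and, for some $c>0$, the function $\varepsilon$ is nonnegative outside a ball, tends to $0$ at infinity, and satisfies $\sum_j2^{j(d-1)}\varepsilon_j^2=\infty$.*

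If the $k$-th excursion sets are separated for every $k$, so are the images. By Lemma 1.1, it is thus enough to treat centered fields $G_0,G_1$ at the single level $0$. In case (ii) we take $c=1$. Theorem 3.1 lets us replace $f_1$ by $f_0$ on a ball, so we also assume that $\varepsilon\ge0$ everywhere.

### 4.1 A quadratic variation on the contour

In this subsection, both fields satisfy (A$_\nu$) with $\nu>1$, and $f_1=(1+\varepsilon)f_0$, where $\varepsilon\ge0$ tends to $0$ at infinity.

Write $t=(x,y)\in\mathbb R^{d-1}\times\mathbb R$. Fix a box $Q=Q'\times I\subset T$ and $R\ge1$. Fix an integer $p>2r$, let $\mathcal P$ be the space of polynomials on $\mathbb R^d$ of degree less than $p$, and put $m=3\dim\mathcal P+3$.

A *stencil* of generation $j$ is a subset of $Q'$ of the form
$$\alpha=\{x_l=x+(2l-1)2^{-j}e_1:\ 1\le l\le m\},\qquad x\in2m2^{-j}\mathbb Z^{d-1}.$$
Let $\mathcal S_j$ be the set of these stencils. For large $j$ it has $\asymp2^{j(d-1)}$ elements. Distinct stencils of generations at most $j$ are disjoint subsets of $2^{-j}\mathbb Z^{d-1}$. A *configuration* above $\alpha\in\mathcal S_j$ is a tuple $z$ of points $z_l=(x_l,y_l)\in Q$ with $|y_l-y_1|\le R2^{-j}$.

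For a functional of the form
$$\ell(h)=\sum_l\big(b_l\,h(z_l)+b'_l\cdot\nabla h(z_l)\big),\qquad\text{put}\quad\|\ell\|_j^2=\sum_l\big(b_l^2+4^j\|b_l'\|^2\big). \tag{7}$$
We call $\ell$ a *filter* if $z$ is a configuration of generation $j$, $\ell$ vanishes on $\mathcal P$, and $\|\ell\|_j\lesssim2^{\nu j}$.

Given a configuration, let $\tau=(z_2-z_1)/\|z_2-z_1\|$. For $\gamma\in\mathbb R^m$, define
$$D(h)=\sum_l\gamma_l\,\partial_\tau h(z_l),\qquad\ell^i(h)=D(h)-\sum_lb_l^i\,h(z_l),\qquad v^i=\mathbb V\big(\ell^i(G_i)\big),$$
where $\sum_lb^i_lG_i(z_l)$ is the regression of $D(G_i)$ on $G_i(z_1),\dots,G_i(z_m)$. The functional $\ell^i$ depends on the model, but it agrees with $D$ on functions that vanish at $z$.

**Lemma 4.1.** *One can choose $\gamma$ as a Borel function of $z$, with $\|\gamma\|=2^{(\nu-1)j}$, so that the following hold uniformly in $z$.*

*(a) $\sum_l\gamma_lP(z_l)=0$ for all $P\in\mathcal P$.*

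*(b) For $i=0,1$, $\ell^i$ is a filter, and $\ell^i(G_i)$ is independent of $(G_i(z_1),\dots,G_i(z_m),\partial_yG_i(z_1))$.*

*(c) $v^i\asymp1$, $\ v^1-v^0\gtrsim\varepsilon_j$, and $v^1-v^0\to0$ as $j\to\infty$.*

The proof is in Section A.2.

For $g=(g_1,\dots,g_m)\in(\mathbb R^d)^m$, let $a_l$ be the last coordinate of $g_l$. Put $\zeta(z,g)=\sum_l\gamma_l\,\tau\cdot g_l$ and
$$\chi_1(g)=\mathbf 1\{1/R\le a_1\le R\},\qquad\chi(g)=\chi_1(g)\,\mathbf 1\Big\{\max_l|a_l-a_1|\le\frac1{2R}\Big\}.$$
Our statistic is
$$F^i_\alpha=\sum_z\chi(g)\,\frac{\zeta(z,g)^2-v^i(z)}{a_1\cdots a_m},\qquad g_l=\nabla G_i(z_l), \tag{8}$$
where the sum runs over the configurations above $\alpha$ on which $G_i$ vanishes.

**Proposition 4.1.** *For $i=0,1$, all $k\le j$ and all $\alpha\in\mathcal S_k$,*
$$\sum_{\alpha'\in\mathcal S_j}\big|\mathbb E[F^i_\alpha F^i_{\alpha'}]\big|\lesssim1 .$$

The proof is in Section A.4. We use two consequences. First, for every box $Q''\subset Q'$,
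$$2^{-j(d-1)}\sum_{\alpha\in\mathcal S_j,\ \alpha\subset Q''}F_\alpha^i\longrightarrow0\quad\text{almost surely}, \tag{9}$$
because the second moment of the left side is $O(2^{-j(d-1)})$.

Second, put $\omega_j=2^{j(d-1)/2}\varepsilon_j$, $\ B_J=\sum_{j\le J}\omega_j^2$ and $U^i_J=\sum_{j\le J}\varepsilon_j\sum_{\alpha\in\mathcal S_j}F^i_\alpha$. Since $d\ge2$,
$$\mathbb E[(U_J^i)^2]\lesssim\sum_{k\le j\le J}\omega_k\omega_j2^{-(j-k)(d-1)/2}\lesssim B_J. \tag{10}$$

### 4.2 Proof of Theorem 4.1

Suppose that the images are not separated. Their laws then have a nonzero common minorant carried by non-blank sets. We can therefore couple the two excursion sets so that, with positive probability, they are equal and not blank. Drawing each field from its conditional law given its excursion set yields a coupling of $G_0|_T$ and $G_1|_T$.

In case (i) we assume that $\nu_0<\nu_1$, and we use the construction of Section 4.1 for the pair $(f_0,f_0)$. In both cases, $\nu=\nu_0$.

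**Step 1: a common piece of contour.** On the event above, $G_0$ almost surely takes both signs, because its maximum has no atom. Join two rational interior points of opposite signs by rational segments parallel to the axes. One of these segments contains a zero of $G_0$.

By Bulinskaya's lemma, a $C^1$ process on a line with bounded marginal densities almost surely has only simple zeros (Azaïs and Wschebor, 2009, Chapter 1). So $G_0$ changes sign at this zero. The field $G_1$ has the same excursion set, so it has a simple zero there too, crossed in the same direction.

By countability, after permuting and reflecting the coordinates, there are a box $Q$, a number $R$ and an event $\Omega$ of positive probability on which:

- both fields are negative on the bottom of $Q$ and positive on its top;
- $1/R\le\partial_yG_i\le R$ on $Q$, for $i=0,1$;
- both zero sets in $Q$ are the same $C^1$ graph over $Q'$, with Lipschitz constant at most $R/(2m)$.

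On $\Omega$, for large $j$, each sum (8) has exactly one term. Its configuration is the same for both fields, and $\chi=1$. Let $\zeta^i_\alpha=D(G_i)$ at this configuration. On the graph we have $\nabla G_1=\rho\,\nabla G_0$, where $\rho=\partial_yG_1/\partial_yG_0$.

**Step 2: comparison of the filtered values.** We claim that on $\Omega$, uniformly over $\mathcal S_j$,
$$\zeta^1_\alpha=\rho(z_*)\,\zeta_\alpha^0+o(1) \tag{11}$$
for some point $z_*$ of the segment $[z_1,z_2]$.

By Rolle's theorem, choose $z_*$ with $\partial_\tau G_0(z_*)=0$. Choose a non-integer $\theta\in(0,\nu-1)$ with $\theta+\min(\theta,1)>\nu-1$. The functions $\partial_\tau G_0$ and $\rho-\rho(z_*)$ are bounded in $C^\theta(Q)$ and vanish at $z_*$.

Within distance $O(2^{-j})$ of $z_*$, each of them is $O(2^{-j\min(\theta,1)})$ and differs from its Taylor polynomial by $O(2^{-j\theta})$. Their product thus differs from an element of $\mathcal P$ by $O(2^{-j(\theta+\min(\theta,1))})$. Now
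$$\zeta^1_\alpha-\rho(z_*)\zeta^0_\alpha=\sum_l\gamma_l\,\big(\rho(z_l)-\rho(z_*)\big)\,\partial_\tau G_0(z_l),$$
so Lemma 4.1(a) and $\|\gamma\|=2^{(\nu-1)j}$ give (11).

In case (i), $\nabla G_1$ is Hölder of an order greater than $\nu-1$. Lemma 4.1(a) then shows that $\zeta^1_\alpha\to0$ uniformly, and by (11) so does $\zeta^0_\alpha$. Since $v^0\asymp1$, this contradicts (9) for $G_0$. From now on we are in case (ii).

**Step 3: the gradients agree on the contour.** Fix a point $t$ of the graph and $\delta>0$. Choose a small rational box $Q''\subset Q'$ containing its projection. If $Q''$ is small enough, then for large $j$ and stencils in $Q''$ we have $|\rho(z_*)-\rho(t)|\le\delta$, and for each field the weights $(a_1\cdots a_m)^{-1}$ vary by a factor of at most $1+\delta$.

By (9), all limit points of
$$\sum_{\alpha\subset Q''}(\zeta^i_\alpha)^2\Big/\sum_{\alpha\subset Q''}v^i\qquad(\alpha\in\mathcal S_j,\ j\to\infty)$$
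lie in $[(1+\delta)^{-1},1+\delta]$, for $i=0$ and for $i=1$. Combine this with (11) and Lemma 4.1(c), and let $\delta\to0$. We obtain $\rho(t)=1$.

**Step 4: conclusion.** On $\Omega$, the two fields now have the same $\zeta$ and the same weights in (8). For large $j$,
$$F_\alpha^0-F_\alpha^1=\frac{v^1-v^0}{a_1\cdots a_m}\gtrsim\varepsilon_j .$$
Since $B_J\to\infty$, it follows that $\liminf_J(U_J^0-U_J^1)/B_J>0$ almost surely on $\Omega$. But (10) shows that $U^i_J/B_J\to0$ in probability for both $i$. This contradicts $\mathbb P(\Omega)>0$. $\square$

## 5 Conclusions and discussion

For differentiable fields satisfying (A$_\nu$) whose spectral ratio is eventually radial and monotone, condition (2) decides whether finitely many excursion sets in a fixed window can distinguish two models. The two halves of the proof match because both count about $2^{j(d-1)}$ informative variables at frequency $2^j$, against $2^{jd}$ for the full field.

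Three questions are left open. First, for $\nu\le1$ we prove only the sufficient condition of Theorem 3.1. We expect its critical exponent, which corresponds to the dimension $d-\nu$ of the level set, to be sharp, but our test uses gradients. Second, Theorem 4.1(ii) does not cover spectral ratios that oscillate around their limit or whose limit depends on the direction. Third, separation concerns pairs of models. We do not construct an estimator of $w$ for $d\ge5$, nor give rates in terms of the pixel size.

## References

Anderes, E. (2010). On the consistent separation of scale and variance for Gaussian random fields. *The Annals of Statistics*, 38:870–893.

Azaïs, J.-M., Dalmao, F., and De Castro, Y. (2025). Gaussian random field's anisotropy using excursion sets. arXiv:2512.11085.

Azaïs, J.-M. and Wschebor, M. (2009). *Level Sets and Extrema of Random Processes and Fields*. Wiley.

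Biermé, H., Di Bernardino, E., Duval, C., and Estrade, A. (2019). Lipschitz-Killing curvatures of excursion sets for two-dimensional random fields. *Electronic Journal of Statistics*, 13:536–581.

Bogachev, V. I. (1998). *Gaussian Measures*. American Mathematical Society.

Bolin, D. and Kirchner, K. (2023). Equivalence of measures and asymptotically optimal linear prediction for Gaussian random fields with fractional-order covariance operators. *Bernoulli*, 29:1476–1504.

Combes, J.-M. and Thomas, L. (1973). Asymptotic behaviour of eigenfunctions for multiparticle Schrödinger operators. *Communications in Mathematical Physics*, 34:251–270.

De Oliveira, V. (2000). Bayesian prediction of clipped Gaussian random fields. *Computational Statistics & Data Analysis*, 34:299–314.

Dewan, V. and Muirhead, S. (2023). Upper bounds on the one-arm exponent for dependent percolation models. *Probability Theory and Related Fields*, 185:41–88.

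Di Bernardino, E. and Duval, C. (2022). Statistics for Gaussian random fields with unknown location and scale using Lipschitz-Killing curvatures. *Scandinavian Journal of Statistics*, doi:10.1111/sjos.12500.

Feuerverger, A., Hall, P., and Wood, A. T. A. (1994). Estimation of fractal index and fractal dimension of a Gaussian process by counting the number of level crossings. *Journal of Time Series Analysis*, 15:587–606.

Gross, L. (1975). Logarithmic Sobolev inequalities. *American Journal of Mathematics*, 97:1061–1083.

Istas, J. and Lang, G. (1997). Quadratic variations and estimation of the local Hölder index of a Gaussian process. *Annales de l'Institut Henri Poincaré (B)*, 33:407–436.

Loh, W.-L. (2015). Estimating the smoothness of a Gaussian random field from irregularly spaced data via higher-order quadratic variations. *The Annals of Statistics*, 43:2766–2794.

Meyer, Y. (1992). *Wavelets and Operators*. Cambridge University Press.

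Pillai, N. S. (2026). Microergodicity implies orthogonality of Matérn fields on bounded domains in $\mathbb R^4$. arXiv:2603.23959.

Skorokhod, A. V. and Yadrenko, M. I. (1973). On absolute continuity of measures corresponding to homogeneous Gaussian fields. *Theory of Probability and its Applications*, 18:27–40.

Stein, M. L. (1999). *Interpolation of Spatial Data*. Springer.

Zhang, H. (2004). Inconsistent estimation and asymptotically equal interpolations in model-based geostatistics. *Journal of the American Statistical Association*, 99:250–261.

## A Proofs

### A.1 Preliminary results

In this subsection, $G$ is centered and satisfies (A$_\nu$) with $\nu>1$. For $\ell$ as in (7), put $\widehat\ell(\xi)=\ell(t\mapsto e^{i\xi\cdot t})$, so that $\mathbb V(\ell(G))=\int|\widehat\ell|^2f$.

**Lemma A.1.** *Let $\ell$ be as in (7), with at most $2m$ points at mutual distances at least $2^{-j}$. Then*
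$$\int_{2^j\le\|\xi\|\le2^{j+1}}|\widehat\ell|^2f\,d\xi\gtrsim2^{-2\nu j}\|\ell\|_j^2 .$$

*Proof.* By scaling, it suffices to bound $\int_{1\le\|\xi\|\le2}|\widehat\ell|^2$ from below when $\|\ell\|_0=1$ and the mutual distances are at least $1$. Suppose that this integral tends to $0$ along a sequence. Pass to a subsequence along which the coefficients converge and each difference $z_l-z_{l'}$ either converges or tends to infinity. This groups the points into clusters.

Cross terms between clusters vanish in the limit, by the Riemann-Lebesgue lemma. After translation, each cluster therefore gives a limiting exponential polynomial with distinct exponents that vanishes on the annulus. It then vanishes identically, so all limiting coefficients are zero. This contradicts $\|\ell\|_0=1$. $\square$

For a filter, Taylor's formula gives
$$|\widehat\ell(\xi)|\lesssim2^{\nu j}\min\big(\|2^{-j}\xi\|^p,\ \|2^{-j}\xi\|\big).$$
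Since $1<\nu<p$, scaling and dominated convergence give, uniformly over filters,
$$\mathbb V(\ell(G))\lesssim1,\qquad\int|\widehat\ell|^2\varepsilon f\,d\xi\xrightarrow[j\to\infty]{}0, \tag{12}$$
whenever $\varepsilon$ is bounded and tends to $0$ at infinity.

**Lemma A.2.** *Choose one filter $\ell_\alpha$ above each $\alpha\in\mathcal S_j$. Let $t\in\mathbb R^d$, and let $\partial$ be a partial derivative of order $e\in\{0,1\}$. Then*
$$\sum_{\alpha\in\mathcal S_j}\mathrm{Cov}\big(\ell_\alpha(G),\partial G(t)\big)^2\lesssim2^{2(e-\nu)j}.$$

*Proof.* The covariance equals $\ell_\alpha(h)$, where $h=\mathrm{Cov}(G(\cdot),\partial G(t))$. Write $h=\sum_{k\ge0}h_k$, where $h_k$ has its spectrum in $\{2^k\le\langle\xi\rangle<2^{k+1}\}$. Then $\|h_k\|_{L^2}\lesssim2^{k(e-2\nu-d/2)}$.

Tile $\mathbb R^d$ by cubes $C$ of side $2^{-n}$, with $n\ge k$. The Sobolev inequality on each cube and Plancherel's identity give, for every fixed integer $s\ge0$,
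$$\sum_C\sup_C\|\nabla^sh_k\|^2\lesssim2^{nd+2ks}\|h_k\|_{L^2}^2 .$$
For $k\ge j$, take $n=k$ and $s=0,1$. This yields
$$\Big(\sum_\alpha\ell_\alpha(h_k)^2\Big)^{1/2}\lesssim2^{\nu j}2^{k-j}2^{k(e-2\nu)}=2^{(e-\nu)j}\,2^{-(k-j)(2\nu-1-e)}.$$
For $k<j$, subtract a Taylor polynomial on each configuration, and take $n=j$ and $s=p$. This yields
$$\Big(\sum_\alpha\ell_\alpha(h_k)^2\Big)^{1/2}\lesssim2^{(e-\nu)j}\,2^{-(j-k)(p+e-2\nu-d/2)}.$$
Both decay exponents are positive, because $\nu>1$ and $p>2r$. Summing over $k$ concludes the proof. $\square$

**The Kac-Rice formula.** Let $x_1,\dots,x_n$ be distinct and put $z_l=(x_l,y_l)$. By Lemma A.1, for $n\le2m$ the values and gradients of $G$ at these points have a joint density $\varphi_z$. For Borel $\Psi\ge0$,
$$\mathbb E\sum_{y\in I^n:\ G(z_l)=0\ \forall l}\Psi\big(y,(\nabla G(z_l))_l\big)=\iint\Psi(y,g)\,|a_1\cdots a_n|\,\varphi_z(0,g)\,dg\,dy. \tag{13}$$
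For bounded continuous $\Psi$, this is Theorem 6.4 of Azaïs and Wschebor (2009), applied to the nondegenerate $C^1$ Gaussian field $y\mapsto(G(z_l))_l$. Its zeros are nondegenerate by Bulinskaya's lemma. Both sides of (13) define measures, so the formula extends to Borel $\Psi\ge0$ and to integrable signed $\Psi$.

### A.2 Proofs of Lemmas 1.1 and 4.1

**Proof of Lemma 1.1.** For small $\delta>0$, choose a smooth increasing bijection $\Phi$ of $\mathbb R$ such that $\Phi(v)=v+s_k'-s_k$ when $|v-s_k|\le3\delta$, and such that $\Phi-\mathrm{id}$ is $L$-Lipschitz for some $L$. For a polynomial $P$ with rational coefficients, let $h_P=\Phi(P)-P$.

Given a path of $G$, choose $P$ with $\sup_T|G-P|<\delta/(1+L)$. At points where $|G-s_k|\le2\delta$ for some $k$, we have $G+h_P=\Phi(G)$. At the other points, $|G+h_P-\Phi(G)|<\delta$, while $|\Phi(G)-s'_k|>2\delta$ for all $k$. Hence
$$\mathcal E(G+h_P,\mathbf s')=\mathcal E(\Phi(G),\mathbf s')=\mathcal E(G,\mathbf s).$$
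If $\{\mathcal E(G,\mathbf s')\in B\}$ is null, then so is each of the countably many events $\{\mathcal E(G+h_P,\mathbf s')\in B\}$, by the Cameron-Martin theorem. Their union contains $\{\mathcal E(G,\mathbf s)\in B\}$. Exchanging $\mathbf s$ and $\mathbf s'$ finishes the proof. $\square$

**Proof of Lemma 4.1.** The regression coefficients $b^i$ are linear in $\gamma$. Impose condition (a) and, for $i=0,1$, the conditions
$$\ell^i|_{\mathcal P}=0,\qquad\mathrm{Cov}\big(\ell^i(G_i),\partial_yG_i(z_1)\big)=0 .$$
These are $3\dim\mathcal P+2=m-1$ homogeneous linear equations, with coefficients continuous in $z$. For a Borel choice of solution, project onto the solution space the first basis vector not orthogonal to it, and normalize.

By (a), $D$ is a filter, with $\|D\|_j=2^{\nu j}$. So $v^i\le\mathbb V(D(G_i))\lesssim1$ by (12). Lemma A.1 then gives $\|\ell^i\|_j\lesssim2^{\nu j}$, which proves (b). Since $\|\ell^i\|_j\ge2^{\nu j}$, the same lemma gives $v^i\gtrsim1$.

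Regression minimizes the variance, and $\varepsilon\ge0$. Therefore
$$v^0+\int|\widehat{\ell^1}|^2\varepsilon f_0\ \le\ v^1\ \le\ v^0+\int|\widehat{\ell^0}|^2\varepsilon f_0 .$$
The left integral is $\gtrsim\varepsilon_j$ by Lemma A.1, and the right one tends to $0$ by (12). $\square$

### A.3 Proof of Proposition 3.1

**Covariance matrices.** Let $\Sigma_i$ be the covariance matrix of $Z$ under $\mathbb P_i$, and let $\Delta=\Sigma_1-\Sigma_0$. For a finitely supported vector $b$, put $\phi_b=\sum2^{r|\lambda|}b_\lambda\psi_\lambda$. Then
$$b^{\mathsf T}\Sigma_ib'=\int\widehat\phi_b\,\overline{\widehat\phi_{b'}}\,f_i\,d\xi .$$
By (4), $\Sigma_i\asymp\mathrm{Id}$ on $\ell^2$. The Cauchy-Schwarz inequality and (4) with $\tau=-r\pm1$ show that the block of $\Sigma_1$ between generations $j$ and $k$ has norm $\lesssim2^{-|j-k|}$.

Let $W=\mathrm{diag}(2^{\delta|\lambda|})$. For any finite index set $S$, the principal submatrix $\Sigma_{1,S}$ satisfies
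$$\|W\Sigma_{1,S}W^{-1}-\Sigma_{1,S}\|\lesssim\sum_{n\in\mathbb Z}|2^{\delta n}-1|\,2^{-|n|}.$$
The right side tends to $0$ with $\delta$. We can thus fix $\delta>0$ so that, uniformly in $S$,
$$\|W\Sigma_{1,S}^{-1}W^{-1}\|\lesssim1. \tag{14}$$

Again by Cauchy-Schwarz, $\|\Delta e_\lambda\|^2\lesssim2^{2r|\lambda|}\int|\widehat\psi_\lambda|^2\varepsilon^2f_0$. Using (5), we get
$$\sum_\lambda2^{-\kappa|\lambda|}\|\Delta e_\lambda\|^2\lesssim\int\varepsilon^2\sum_j2^{-\kappa j}\min\Big(\frac{2^j}{\langle\xi\rangle},\frac{\langle\xi\rangle}{2^j}\Big)^2d\xi\lesssim\int\varepsilon^2\langle\xi\rangle^{-\kappa}d\xi<\infty. \tag{15}$$

**Few coefficients are explored.** Let $Y$ be centered and jointly Gaussian with $Z$ under $\mathbb P_0$. We claim that
$$\mathbb E_0\big[Y^2\mathbf 1_{\lambda\in S_\infty}\big]\lesssim2^{-\kappa|\lambda|}\,\mathbb E_0[Y^2]. \tag{16}$$
It suffices to treat large $j=|\lambda|$. Fix $t\in T\cap\operatorname{supp}\psi_\lambda$ and put $U=G(t)$. If $\lambda$ is explored, then (6) gives $|U-s_k|\lesssim(1+\|Z\|_*)2^{-\kappa j}$ for some $k$.

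Regress on $U$, writing $Z=Z'+Ub$ and $Y=Y'+Ub_0$. The pair $(Z',Y')$ is independent of $U$, the entries of $b$ are uniformly bounded, and $b_0^2\lesssim\mathbb E_0[Y^2]$. Since $\|Z\|_*\le\|Z'\|_*+C|U|$, for large $j$ the previous inequality implies
$$|U-s_k|\lesssim(1+\|Z'\|_*)\,2^{-\kappa j}.$$
The density of $U$ at $u$, multiplied by $1+u^2$, is bounded. Integrating first in $U$, we bound the left side of (16) by a constant times
$$2^{-\kappa j}\,\mathbb E_0\big[(1+\|Z'\|_*)(Y'^2+b_0^2)\big].$$
The moments of $\|Z'\|_*\le\|Z\|_*+C|U|$ are uniformly bounded, so the Cauchy-Schwarz inequality gives (16).

**The entropy of one generation.** For a deterministic set $S$, the event $\{S_j=S\}$ depends only on $Z_S$. Conditioning on $\mathcal G_j$ is therefore ordinary Gaussian regression on the revealed coordinates.

Given $\mathcal G_{j-1}$, the sets $S=S_j$ and $N=N_j$ are known. Under $\mathbb P_i$, the conditional law $\pi_i$ of $Z_N$ is Gaussian with covariance at most $\|\Sigma_i\|\,\mathrm{Id}$. Its log-density has gradient $-(\Sigma_{i,S}^{-1}Z_S)_N$. The Gaussian logarithmic Sobolev inequality (Gross, 1975) states that
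$$\int\log\frac{d\pi_0}{d\pi_1}\,d\pi_0\le\frac{\|\Sigma_1\|}2\int\Big\|\nabla\log\frac{d\pi_0}{d\pi_1}\Big\|^2d\pi_0 .$$
Here the gradient equals $-(\Sigma_{1,S}^{-1}y)_N$, where $y=\Delta_S\Sigma_{0,S}^{-1}Z_S$. By (14), the expected conditional relative entropy $H_j$ of step $j$ satisfies
$$H_j\lesssim\mathbb E_0\sum_{\lambda\in S_j}2^{-2\delta(j-|\lambda|)}\,y_\lambda^2 .$$

Let $Y_\lambda=\sum_{\lambda'}(\Sigma_0^{-1}\Delta e_\lambda)_{\lambda'}Z_{\lambda'}$, the series converging in $L^2(\mathbb P_0)$. This variable has variance $\lesssim\|\Delta e_\lambda\|^2$, and $\mathrm{Cov}_0(Y_\lambda,Z_{\lambda'})=\Delta_{\lambda\lambda'}$. Hence $y_\lambda=\mathbb E_0[Y_\lambda\mid\mathcal G_j]$ on the $\mathcal G_j$-measurable event $\{\lambda\in S_j\}$. By Jensen's inequality, (16) and (15),
$$\sum_jH_j\lesssim\sum_\lambda\mathbb E_0\big[Y_\lambda^2\mathbf 1_{\lambda\in S_\infty}\big]\lesssim\sum_\lambda2^{-\kappa|\lambda|}\|\Delta e_\lambda\|^2<\infty .$$
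By the chain rule and the continuity of relative entropy along a filtration, $\sum_jH_j$ is the relative entropy on $\mathcal G_\infty$. $\square$

### A.4 Proof of Proposition 4.1

We drop the index $i$ and fix $0<\theta<\min(1,\nu-1)$.

**Two preliminary bounds.** Between two zeros of $G$ on a vertical segment, $\partial_yG$ vanishes. Hence, for $G$ and for $\sqrt2G$, each vertical segment of $Q$ has at most
$$\mathcal N=C\big(1+\|G\|_{C^{1+\theta}(Q)}\big)^{1/\theta}$$
zeros with slope at least $1/(2R)$. The variable $\mathcal N$ has all moments.

Write the density in (13) as $\varphi=\mathrm{const}\cdot e^{-\mathcal M/2}$, where $\mathcal M$ is the quadratic form of the inverse covariance matrix. Let $\widetilde\varphi$ be the corresponding density for $\sqrt2G$. For any linear form $L$ in the values and gradients,
$$L^2\le\mathbb V(L)\,\mathcal M,\qquad\text{and}\qquad(1+\mathcal M)^4\varphi\lesssim\widetilde\varphi. \tag{17}$$
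When the values are zero, $\zeta$ equals the linear form $\ell$ of Lemma 4.1, so $\zeta^2\lesssim\mathcal M$.

**The diagonal term.** The sum (8) has at most $\mathcal N^m$ nonzero terms. Therefore
$$F_\alpha^2\lesssim\mathcal N^m\sum_z\chi\,(1+\zeta^4)\lesssim\mathcal N^{3m}+\sum_z\chi\,(1+\zeta^8).$$
By (13) and (17), the expectation of the last sum is at most a constant times the expected number of zero configurations of $\sqrt2G$ with $\chi=1$. This number is at most $\mathcal N^m$. Hence $\mathbb E[F_\alpha^2]\lesssim1$.

**Off-diagonal terms.** Let $\alpha'\in\mathcal S_j$ with $\alpha'\ne\alpha$, and mark with primes the quantities attached to $\alpha'$. The $2m$ vertical lines are at mutual distances at least $2^{-j}$. In (13), the Jacobian cancels the denominators of (8), so
$$\mathbb E[F_\alpha F_{\alpha'}]=\int\chi(g)\chi(g')\,(\zeta^2-v)(\zeta'^2-v')\,\varphi_{z,z'}(0,g,g')\,dg\,dg'\,dy\,dy'. \tag{18}$$

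We first remove part of the cutoff. The variance of $\partial_yG(z_l')-\partial_yG(z'_1)$ is $O(2^{-2\theta j})$. By (17), we thus have $\mathcal M\gtrsim2^{2\theta j}$ wherever $\chi(g')\ne\chi_1(g')$. By Lemma A.1, the eigenvalues of the covariance matrix are $\gtrsim2^{-2\nu j}$, and they are also bounded above. It follows that
$$\int\mathbf 1\{\chi(g')\ne\chi_1(g')\}\,\widetilde\varphi\ \lesssim\ 2^{Cj}\exp(-2^{2\theta j}/C)\ \lesssim\ 2^{-dj}. \tag{19}$$
So we may replace $\chi(g')$ by $\chi_1(g')$ in (18), at a cost $O(2^{-dj})$.

Let $\mathcal V$ be the linear span of the values and gradients of $G$ at $z$, its values at $z'$, and $\partial_yG(z_1')$. After the replacement, the factor $\chi(g)\chi_1(g')(\zeta^2-v)$ depends only on these variables.

Let $\bar\zeta$ be the projection of $\ell'(G)$ onto $\mathcal V$, and let $V=V(z,z')\le v'$ be its variance. Given $\mathcal V$, the variable $\ell'(G)$ is Gaussian with mean $\bar\zeta$ and variance $v'-V$. We may therefore replace $\zeta'^2-v'$ in the integral by $\bar\zeta^2-V$. By (17), this is at most $V(1+\mathcal M)$ in absolute value.

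Now use (17) to pass to $\widetilde\varphi$, and (19) to restore $\chi(g')$. The Jacobian is bounded below where $\chi(g)\chi(g')=1$. Applying (13) to $\sqrt2G$, we obtain
$$\big|\mathbb E[F_\alpha F_{\alpha'}]\big|\lesssim\mathbb E\sum_{z,z'}\chi(g)\chi(g')\,V(z,z')+2^{-dj}, \tag{20}$$
where the sum runs over the zero configurations of $\sqrt2G$ above $\alpha$ and $\alpha'$.

It remains to bound $V$. An element of $\mathcal V$ with unit variance has the form $L(G)$, with $\|L\|_j\lesssim2^{\nu j}$ by Lemma A.1. By Lemma 4.1(b), its part at $z'$ is uncorrelated with $\ell'(G)$. Hence
$$V(z,z')\lesssim\sum_l\Big(2^{2\nu j}\,\mathrm{Cov}\big(\ell'(G),G(z_l)\big)^2+2^{2(\nu-1)j}\,\big\|\mathrm{Cov}\big(\ell'(G),\nabla G(z_l)\big)\big\|^2\Big).$$
Lemma A.2 holds for every choice of one filter per stencil. It therefore gives
$$\sum_{\alpha'\in\mathcal S_j,\ \alpha'\ne\alpha}\ \sup_{z'}V(z,z')\lesssim1,$$
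uniformly in $z$. Summing (20) over $\alpha'$, we conclude that
$$\sum_{\alpha'\in\mathcal S_j,\ \alpha'\ne\alpha}\big|\mathbb E[F_\alpha F_{\alpha'}]\big|\lesssim\mathbb E[\mathcal N^{2m}]+2^{j(d-1)}2^{-dj}\lesssim1.\qquad\square$$
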